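# How Many Columns Does Latent Semantic Indexing Need? The Exponent Depends on the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Semantic Indexing (LSI) is often approximated by computing the leading $k$ singular vectors of a sketch made of $s$ rescaled columns of the data matrix. We ask how accurate this can be with the best possible columns and weights. For fixed $k$, the worst-case relative error in squared Frobenius norm was known to lie between order $s^{-1}$ and order $s^{-1/2}$. We prove that it is $s^{-3/4-\Theta(1/k)}$, up to factors depending on $k$. The optimal exponent therefore depends on the rank: it always exceeds $3/4$, and it tends to $3/4$ as the rank grows. The upper bound is an existence result, and it concerns the singular subspace of the sketch only.

## 1 Introduction

LSI replaces a data matrix $A\in\mathbb R^{m\times n}$ by its best rank $k$ approximation $A_k$. A cheaper method is to form a small *sketch* $S$ from columns of $A$, compute its $k$ leading left singular vectors $\widehat U_k$, and use $D^*=\widehat U_k\widehat U_k^TA$. Drineas, Kannan and Mahoney [6] sample and rescale the columns at random. Zhang and Zhu [17] keep the longest columns, a choice that minimises their error bound. This raises the question of what the *best* sketch achieves.

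We call $S\ne0$ an *$s$-sketch* of $A$ if it consists of at most $s$ distinct columns of $A$, each multiplied by a positive number. For a document-term matrix, this is a vocabulary of at most $s$ terms together with term weights. Define

$$\varepsilon_k(s)=\sup_{A:\ \mathrm{rank}(A)>k}\ \inf_{S}\ \frac{\|A-D^*\|_F^2-\|A-A_k\|_F^2}{\|A-A_k\|_F^2}.$$

The best previous bounds that we know of are $\Omega(k/s)$ [5] and $O(\sqrt{k/s})$ [3]. We prove that for every $k\ge1$ and all $s\ge s_0(k)$,

$$c_k\,s^{-\frac34-\frac1{8k-4}}\ \le\ \varepsilon_k(s)\ \le\ C_k\,s^{-\frac34-\frac1{10^4k}}. \tag{1}$$

Both bounds hold however ties between singular values are broken. They also hold for additive error, that is, with $\|A\|_F^2$ in the denominator.

Thus, for fixed $k$, accuracy $\varepsilon$ takes $\varepsilon^{-4/3+\Theta(1/k)}$ columns, where $O(\varepsilon^{-2})$ were known to suffice. No single exponent describes all ranks. For example, (1) shows that rank $1251k$ needs polynomially more columns than rank $k$. The two constants multiplying $1/k$ are far apart, and for $k=1$ our lower bound is only the known one.

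The upper bound comes from biasing the sketch deliberately. Discarding columns creates noise, which can lift a wrong direction above a right one. We first reweight the columns so that the directions exposed to noise lose energy, while slightly tilted copies of the leading singular vectors lose almost none. This can be done at many scales, but each leading singular value can obstruct one range of scales. With only $k$ of them, some range stays free. In the lower bound they are spaced evenly, so that every free range is short.

Section 2 collects the tools and Section 3 constructs the sketch. Section 4 proves both bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminary

Throughout, $k$ is fixed and $s$ is large. The constants $c,C$ and all asymptotic notation may depend on $k$, but not on $A$. We write $|\cdot|$ for vector length, $\|\cdot\|$ for the spectral norm, $\preceq$ for the semidefinite order and $X_+$ for the positive part. Projectors are orthogonal, and $H^\perp=I-H$. A random variable is $O_P(\gamma)$ if the probability that it exceeds $C\gamma$ can be made arbitrarily small by taking $C$ and $s$ large.

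Let $\Gamma=AA^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and leading eigenvectors $U_k=[u_1,\dots,u_k]$. Put

$$T=\|A-A_k\|_F^2,\qquad G=(\lambda_kI-\Gamma)_+ .$$

The *loss* of a rank $k$ projector $P$ is $L(P)=\|A-PA\|_F^2-T$. Since $\mathrm{Tr}\,P=k$, we have the identity (cf. [15])

$$L(P)=\mathrm{Tr}\big((\Gamma-\lambda_kI)_+P^\perp\big)+\mathrm{Tr}(GP). \tag{2}$$

We use two inequalities from [16]. For fixed $n_1\times n_2$ matrices $B_a$ and independent standard Gaussians $y_a$,

$$\mathbb E\Big\|\sum y_aB_a\Big\|^2\le C\log(n_1+n_2)\max\Big\{\Big\|\sum B_aB_a^T\Big\|,\Big\|\sum B_a^TB_a\Big\|\Big\}. \tag{3}$$

For independent $n_1\times n_1$ matrices $0\preceq X_i\preceq\beta I$ with $\sum\mathbb EX_i=I$,

$$\Pr\Big[\sum X_i\not\succeq I/2\Big]\le n_1e^{-1/(8\beta)}. \tag{4}$$

The next lemma combines partial colouring under linear constraints [12, 13, 14] with the barrier of [1], weighted as in [4].

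**Lemma 1.** *Suppose that $\sum v_jv_j^T\preceq I$ and $\sum|v_j|^2\le D$. Let $\ell$ linear functionals of a weight vector be given, and let $s\ge C(\ell+D+1)$. Then there are weights $w_j\ge0$, at most $s$ of them nonzero, with*

$$\Big\|\sum(w_j-1)v_jv_j^T\Big\|\le C\sqrt{D/s}.$$

*The given functionals and $\sum w_j|v_j|^2$ take the same values at $w$ as at the all-ones vector.*

*Proof.* Suppose there are $N>s$ vectors, and work in their span. Put

$$X_j=\mathrm{diag}(v_jv_j^T,-v_jv_j^T),\quad X(x)=\sum x_jX_j,\quad \Sigma=\sum|X_j|,\quad \varphi=\sqrt{DN},$$

where $|X_j|$ is the matrix absolute value. Define the smooth function $u(x)>\|X(x)\|$ by $\mathrm{Tr}(\Sigma R)=\varphi$, where $R=(uI-X(x))^{-1}$. Let $x$ maximise

$$|x|^2-\frac{N^2}{256\varphi}\,u(x)$$

over the points of $[-1,1]^N$ at which all $\ell+1$ functionals vanish.

Suppose more than $N/2$ coordinates of $x$ lie in $(-1,1)$. The numbers $\alpha_j=\mathrm{Tr}(|X_j|R)$ sum to $\varphi$. The numbers $\beta_j=\mathrm{Tr}(|X_j|R\Sigma R)$ sum to at most $\psi=\mathrm{Tr}(\Sigma R^2)$. So at least $N/4$ of those coordinates have $\alpha_j\le8\varphi/N$ and $\beta_j\le8\psi/N$.

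The quadratic form $Q(y)=\mathrm{Tr}(\Sigma RX(y)RX(y)R)$ is nonnegative, and $Q(e_j)\le\alpha_j\beta_j$. Consider the vectors $y$ supported on the chosen coordinates that satisfy the constraints and $\mathrm{Tr}(\Sigma RX(y)R)=0$. They form a subspace whose dimension is at least half the number of these coordinates. Hence one such unit vector has $Q(y)\le128\varphi\psi/N^2$. Along it, $u'=0$ and $u''=2Q(y)/\psi\le256\varphi/N^2$. The objective then has positive second derivative, a contradiction.

Comparison with $x=0$ gives $\|X(x)\|\le2D/\varphi+256\varphi/N=258\sqrt{D/N}$. One of the weight vectors $1\pm x$ has at least $N/4$ zeros. Repeat with the reweighted vectors until at most $s$ remain. The errors form a geometric series with sum $C\sqrt{D/s}\le1$. So the covariance stays below $2I$, and each repetition is valid after scaling by $1/\sqrt2$. □

## 3 Algorithm

Set

$$K=s^{1/(10^4k)},\quad D=3K^2\sqrt s,\quad \gamma=K^{-1}s^{-1/4},\quad t=K^5\gamma,\quad \delta=K^{-3},\quad W=K^{30}.$$

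Scale $A$ so that $\max\{\lambda_k,\,T/(K^2\sqrt s)\}=1$. Let $R=\max(\Gamma/2,I)^{1/2}$, with the maximum taken eigenvalue by eigenvalue, and put $\bar A=R^{-1}A$. Then $\bar A\bar A^T\preceq2I$ and $\|\bar A\|_F^2\le D$.

The construction below treats the main case, in which $\lambda_k=1$ and $T>c_0\sqrt s$ for a small constant $c_0$. The other cases need only one application of Lemma 1.

**Step 1: reduce.** Apply Lemma 1 to $\bar A/\sqrt2$ with budget $s^2$. This changes $\bar A\bar A^T$ by a matrix $E_0$ with $\|E_0\|\le\gamma$. Call the surviving nonzero rescaled columns of $\bar A$ by the names $b_j$, and put

$$p_j=\frac{|b_j|^2}{2\sum_l|b_l|^2}+\frac{|U_k^Tb_j|^2}{2\sum_l|U_k^Tb_l|^2},\qquad a_j=\frac{b_j}{\sqrt{p_j}}.$$

For an index set $B$, let $p(B)=\sum_Bp_j$ and $\Sigma_B=\sum_Bp_ja_ja_j^T$. Then

$$p(B)\le1,\quad \Sigma_B\preceq3I,\quad \mathrm{Tr}\,\Sigma_B\le D,\quad |a_j|^2\le2D,\quad |U_k^Ta_j|\le C. \tag{5}$$

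**Step 2: find free scales.** At most $k$ of the intervals $(tW^l,tW^{l+1}]$, $l\ge0$, contain a number $\lambda_i-1$. Let $g_0<g_1<\cdots$ be the left endpoints of the others. Thus $g_r\le tW^{k+r}$ and $g_{r+1}\ge Wg_r$. Define these spectral projectors of $\Gamma$:

- $\Pi_r$, for the eigenvalues in $[1-g_r,1+g_r]$;
- $H_r$, for those above $1+g_r$, or equivalently above $1+Wg_r$;
- $F$, for those below $1-t$.

Then $tF\preceq G$. Both $F^\perp$ and $\Pi_0$ have rank at most $k+2T\le D$.

**Step 3: classify the columns.** Partition the indices into $O(\delta^{-k})$ *cells*, according to the cube of side $\delta$ that contains $U_k^Ta_j$. A *cluster of scale $r$* is a subset $B$ of one cell, together with a unit vector $\psi\in\mathrm{range}(\Pi_r)$ and a number $u>0$, such that

$$u\le\psi^Ta_j\le(1+\delta)u\qquad(j\in B).$$

Its *score* is $p(B)u^4/K^{4r}$. While the remaining indices contain a cluster of score at least $s^{19/40}$, remove such a cluster whose score is also at least half the current supremum.

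By (5), $p(B)u^4\le6D$. A removed cluster therefore has $K^{4r}\le18K^2s^{1/40}$, so

$$r=O(1),\qquad g_r\le CK^{19+30k}s^{-1/16}\le s^{-1/20}. \tag{6}$$

The removed clusters of each scale form one *clustered class*. The remaining indices with $|\Pi_0a_j|^2\le K^{-6}\sqrt s$ form the *light class*, and the rest form the *spread class*. These last two classes have scale $0$. For a class $J$ of scale $r$, we abbreviate

$$g=g_r,\quad H=H_r,\quad V=H^\perp U_k,\quad z_j=\Pi_ra_j,\quad c_j=V^Ta_j .$$

**Step 4: bias the weights.** Replace $p_j$ by $q_j=p_j(1-f_j)$, where the $f_j$ are chosen as follows, independently for different classes.

- *Light class.* Put $f_j=0$.
- *Clustered class.* For each cluster $B$, put $\alpha_B=K^5g/(p(B)u^2)$ and $\pi_B=t/\alpha_B$. Both are at most $1$, by (6) and the bounds $s^{19/40}/(2D)\le p(B)u^2\le3$. Draw independent Bernoulli variables $\chi_B$ with means $\pi_B$, and put $f_j=\alpha_B\chi_B$ on $B$.
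- *Spread class.* Put $\sigma^2=\gamma/(gD)$. Let $\mu$ be an $m\times k$ matrix with a zero column wherever $V$ has one, and with independent $N(0,\sigma^2\Pi_0)$ columns elsewhere. Put
$$\xi_j=\frac{\sqrt t\,z_j^T\mu c_j}{\sigma^2|z_j|^2},\qquad f_j=\xi_j^2-\mathbb E\xi_j^2-2\sqrt t\,\xi_j+2t .$$

**Step 5: sparsify.** Apply Lemma 1 to each class, with the vectors and constraints specified in the proof of Theorem 1. The accumulated weights, applied to the columns of $A$, define $S$.

## 4 Analysis

### 4.1 Error Bound

**Theorem 1.** *For every $k\ge1$ and $s\ge s_0(k)$, every matrix $A$ of rank greater than $k$ has an $s$-sketch such that, for every choice of $\widehat U_k$,*

$$\|A-D^*\|_F^2\le\Big(1+C_k\,s^{-\frac34-\frac1{10^4k}}\Big)\|A-A_k\|_F^2 .$$

We keep the normalisation of Section 3 and write $\widehat P=\widehat U_k\widehat U_k^T$. The next lemma shows that, outside the upper singular directions, one-sided control of the covariance error is nearly enough.

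**Lemma 2.** *Suppose $SS^T-\Gamma$ is a sum of $b=O(1)$ terms $RER$, with each $E$ symmetric. Let $Q$ be a rank $k$ projector with $L(Q)\le\zeta$. Suppose that each term has an $h\in(0,1]$ such that, with $H$ the spectral projector of $\Gamma$ for eigenvalues above $1+h$,*

1. $\|HEH\|\le h/(4b)$;
2. $\|(G+hI)^{-1/2}H^\perp EH\|_F^2\le\zeta$;
3. $H^\perp EH^\perp\preceq\zeta I+G/(4b)$;
4. $\mathrm{Tr}(H^\perp EH^\perp Q)\ge-\zeta$.

*Then $L(\widehat P)\le C\zeta$.*

*Proof.* Work in an eigenbasis of $\Gamma$, and let $P$ be any rank $k$ projector. Let $i$ run over the coordinates of $H$ and $l$ over the others. The squared off-diagonal entries in row $j$ of $P$ sum to $P_{jj}(1-P_{jj})$. So (2) gives

$$\sum_i(\lambda_i-1)(1-P_{ii})\le L(P),\qquad \sum_{i,l}(\lambda_i-1+G_{ll})P_{il}^2\le L(P).$$

Also $R_{ll}=1$, $R_{ii}^2h\le\lambda_i-1$, and $R_{ii}^2(h+G_{ll})\le2(\lambda_i-1+G_{ll})$. Expanding in blocks and using conditions 1 and 2, we obtain

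$$\big|\mathrm{Tr}(RER(P-H))-\mathrm{Tr}(H^\perp EH^\perp P)\big|\le \frac{L(P)}{4b}+2\sqrt{2\zeta L(P)} .$$

Since $\widehat P$ maximises $\mathrm{Tr}(SS^TP)$, we have $L(\widehat P)\le L(Q)+\mathrm{Tr}((SS^T-\Gamma)(\widehat P-Q))$. Apply the last display to $\widehat P$ and $Q$, and use conditions 3 and 4. This yields

$$L(\widehat P)\le C\zeta+\tfrac12L(\widehat P)+C\sqrt{\zeta L(\widehat P)},$$

which proves the claim. □

The following lemma describes what Step 4 achieves. It subtracts a matrix $Y\succeq0$ that nearly annihilates the tilted vectors $V+\mu$. This matrix is large enough to absorb the noise of Step 5, apart from a part that $o(s)$ linear constraints can remove.

**Lemma 3.** *For each class $J$ there are $Y\succeq0$ and an $m\times k$ matrix $\mu$, both determined by the random choices of that class, and a nonrandom splitting $a_j=a_j'+a_j''$, with the following properties. The columns of $\mu$ lie in $\mathrm{range}(\Pi_r)$ and vanish where those of $V$ do. Moreover, put $\Sigma'=\sum_Jp_ja'_ja_j'^T$, $\Sigma''=\sum_Jp_ja''_ja_j''^T$ and $\Omega=(G+WgI)^{-1/2}H^\perp$. Then:*

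*(a) $\mathbb EY\preceq CtI$, $\ \mathbb E\|\mu\|_F^2\le C\gamma/g$, and $\mathbb E\|Y^{1/2}(V+\mu)\|_F^2\le C\gamma$.*

*(b) With probability $1-o(1)$,*
$$\max_J|f_j|\le1,\qquad \Big\|\sum_Jp_jf_ja_ja_j^T-Y\Big\|\le\gamma,\qquad t\Sigma''\preceq C(Y+\gamma I+tF).$$

*(c) $\|\Omega YH\|_F^2=O_P(\gamma)$.*

*(d) Both $\Sigma'$ and $\Sigma''$ have norm at most $3$ and trace at most $D$. The matrices $a'_ja_j'^T$ span a space of dimension $o(s)$.*

*Proof.* We apply (3) and (4) on the span of the $a_j$, so all dimensions involved are polynomial in $s$.

**Light class.** Take $Y=0$ and $\mu=0$. The matrix $F^\perp\Sigma_JF^\perp$ has trace $O(K^{-6}\sqrt s)$, so $O(\sqrt s/K)$ of its eigenvalues exceed $K^{-5}$. Let $a'_j$ be the projection of $a_j$ onto the corresponding eigenvectors. Then $\Sigma''\preceq2K^{-5}I+6F$, and all claims follow.

**Clustered class.** Take $Y=\sum_B\chi_B\alpha_B\Sigma_B$, so that $\mathbb EY=t\Sigma_J$. Let $\mu_B$ minimise

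$$g\|\mu_B\|_F^2+\alpha_B\sum_Bp_j|\varrho_j|^2,\qquad \varrho_j=c_j+\mu_B^Tz_j .$$

The trial value $-\psi c_{j_0}^T/u$, for any $j_0\in B$, has residuals $O(\delta)$. So the minimum is at most $CK^{-5}\alpha_Bp(B)$. Multiplying by $\pi_B$ and summing gives

$$g\sum_B\pi_B\|\mu_B\|_F^2+t\sum_Jp_j|\varrho_j|^2\le C\gamma. \tag{7}$$

Put $\mu=\sum\chi_B\mu_B$. The normal equations give $\mathbb E\mu=-(t/g)\sum_Jp_jz_j\varrho_j^T$. Hence

$$\mathbb E\|\mu\|_F^2\le3(t/g)^2\sum_Jp_j|\varrho_j|^2+\sum_B\pi_B\|\mu_B\|_F^2\le C\gamma/g .$$

Since $\mu-\chi_B\mu_B$ is independent of $\chi_B$,

$$\mathbb E\|Y^{1/2}(V+\mu)\|_F^2=t\sum_B\sum_{j\in B}p_j\,\mathbb E|\varrho_j+(\mu-\chi_B\mu_B)^Tz_j|^2 .$$

By (5), (7) and $t\le g$, this is at most $C\gamma$. This proves (a).

For $j\in B$, let $a'_j$ be the projection of $a_j$ onto the eigenvectors of $\alpha_B\Sigma_B$ with eigenvalue above $\gamma/K$. Their number is $n_B\le2DK^6g/(\gamma u^2)$. From $p(B)u^4\ge s^{19/40}$ and (6),

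$$\sum_Bn_B^2\le4D^2K^{12}(g/\gamma)^2s^{-19/40}\le36K^{18}s^{37/40}=o(s).$$

This proves (d).

With $\Sigma_B''=\sum_Bp_ja_j''a_j''^T$, we have $Y\succeq\sum\chi_B\alpha_B\Sigma''_B$. This sum has mean $t\Sigma''$, and its terms have norm at most $\gamma/K$. Add $\gamma I$ in $\lceil K\rceil$ equal pieces, conjugate by $(t\Sigma''+\gamma I)^{-1/2}$, and apply (4). With probability $1-o(1)$ we get $Y+\gamma I\succeq t\Sigma''/2$, which proves (b).

For (c), let $\psi'$ be a unit vector in $\mathrm{range}(\Pi_{r+l})$. The score of $B$ was nearly maximal when it was removed. So the indices of $B$ with $u'\le\psi'^Ta_j\le(1+\delta)u'$ have mass at most $2p(B)(K^lu/u')^4$. Summing over $u'=K^lu(1+\delta)^i$, $i\ge0$, and over both signs of $\psi'$, gives

$$\|\Pi_{r+l}\Sigma_B\Pi_{r+l}\|\le C\delta^{-1}K^{2l}p(B)u^2 .$$

Checking each eigenvector of $\Gamma$ shows that $\Omega^2\preceq g^{-1}\sum_{l\ge1}W^{-l/2}\Pi_{r+l}$. Therefore

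$$\alpha_B\|\Omega\Sigma_B\Omega\|\le CK^8\sum_{l\ge1}K^{-13l}\le CK^{-5}.$$

Separating mean and variance, we conclude that

$$\mathbb E\|\Omega YH\|_F^2\le t^2\|\Omega\Sigma_JH\|_F^2+t\sum_B\alpha_B\|\Omega\Sigma_B\Omega\|\,\mathrm{Tr}(H\Sigma_B)\le C\gamma .$$

**Spread class.** No cluster of score $s^{19/40}$ or more remains. Sum over the cells and over $O(\delta^{-1}\log s)$ bands of values above $1$. For every unit $\psi\in\mathrm{range}(\Pi_0)$, this gives

$$\sum_Jp_j(\psi^Ta_j)^4\le K^{3k+4}s^{19/40}. \tag{8}$$

The covariances of the $\xi_j$ are

$$X_{jl}=\frac{t\,(z_j^Tz_l)(c_j^Tc_l)}{\sigma^2|z_j|^2|z_l|^2}.$$

Since $|z_j|\ge K^{-3}s^{1/4}$, we have $X_{jj}\le CK^{13}g$ and $|X_{jl}|\le CK^{16}gs^{-1/4}|z_j^Ta_l|/|z_j|$. The first bound shows that $\max|f_j|\le K^{14}g\le1$ with probability $1-o(1)$.

Put $\rho=K^{-7}s^{-1/4}$. The second bound, Cauchy–Schwarz, (5), (8) and $g\le tW^k$ give

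$$\nu:=\max_j\sum_lp_lX_{jl}^2|a_j^Ta_l|\le CK^{35+1.5k}g^2s^{-1/80}\le CK^{57-63.5k}\rho^2\le K^{-3}\rho^2 .$$

Let $\Phi$ have rows $\sqrt{p_j}a_j^T$ for $j\in J$. Put $Z=\mathrm{diag}(\xi)\Phi$ and $\mathcal K=\mathbb EZZ^T$, and let $\mathcal P$ be the spectral projector of $\mathcal K$ for eigenvalues above $\rho$. The matrix with entries $\sqrt{p_jp_l}X_{jl}^2a_j^Ta_l$ has norm at most $\nu$, by the Schur test. Consequently

$$\|\mathbb EZ^T\mathcal KZ\|\le3\nu\le\rho^2,\qquad \|\mathbb EZ^T\mathcal PZ\|\le\rho. \tag{9}$$

Also $\mathrm{rank}\,\mathcal P\le\mathrm{Tr}(\mathcal K^2)/\rho^2\le2D\nu/\rho^2=o(\sqrt s)$. Define $\sqrt{p_j}a_j'^T$ to be row $j$ of $\mathcal P\Phi$. This gives (d). Define

$$Y=2(Z-\sqrt t\,\Phi)^T\mathcal P(Z-\sqrt t\,\Phi)+2t\,\Phi^T\mathcal P^\perp\Phi\ \succeq\ 2t\Sigma''.$$

Expansion shows that

$$\Delta:=\sum_Jp_jf_ja_ja_j^T-Y=\Delta_2-2\sqrt t\,\Delta_1-2\,\mathbb EZ^T\mathcal PZ,$$

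where $\Delta_1=\Phi^T\mathcal P^\perp Z-Z^T\mathcal P\Phi$, and $\Delta_2$ is $Z^T(I-2\mathcal P)Z$ minus its mean.

The matrix $\Delta_1$ is symmetric because $\Phi^TZ$ is. By (9),

$$\mathbb E\Delta_1\Delta_1^T\preceq2\Phi^T\mathcal P^\perp\mathcal K\mathcal P^\perp\Phi+6\,\mathbb EZ^T\mathcal PZ\preceq12\rho I .$$

So (3) gives $\mathbb E\|\Delta_1\|^2\le C\rho\log s$.

For $\Delta_2$ we apply (3) twice, following the iteration in [9]. Write $Z=\sum y_aB_a$ with independent standard Gaussians $y_a$. Each $B_a$ is a diagonal matrix times $\Phi$, so $B_a^TB_b=B_b^TB_a$. Thus $\Delta_2=\sum_{a,b}(y_ay_b-\mathbb Ey_ay_b)C_{ab}$, where

$$C_{ab}=B_a^T\mathcal P^\perp B_b-B_b^T\mathcal PB_a=C_{ba}=C_{ab}^T .$$

These coefficients satisfy $\sum C_{ab}^TC_{ab}\preceq2\,\mathbb EZ^T\mathcal KZ\preceq2\rho^2I$. The block matrix $[C_{ab}]$ has norm at most $2\rho$. Indeed, its first part has norm $\|\mathcal P^\perp\mathcal K\mathcal P^\perp\|\le\rho$. For its second part, Cauchy–Schwarz and (9) give

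$$\Big|\sum_{a,b}v_a^TB_b^T\mathcal PB_av_b'\Big|\le\rho\Big(\sum|v_a|^2\Big)^{1/2}\Big(\sum|v'_b|^2\Big)^{1/2}.$$

Let $y'$ be an independent copy of $y$. The difference $\Delta_2(y)-\Delta_2(y')$ has the law of $2\sum y_ay_b'C_{ab}$. By Jensen's inequality and (3) in $y'$,

$$\mathbb E\|\Delta_2\|^2\le C\log s\ \mathbb E\Big\|\sum_ay_a[C_{a1},C_{a2},\dots]\Big\|^2 .$$

The two variance parameters of the last series are $\|\sum C_{ab}^2\|$ and $\|[C_{ab}]\|^2$. Hence $\mathbb E\|\Delta_2\|^2\le C\rho^2\log^2s$, and

$$(\mathbb E\|\Delta\|^2)^{1/2}\le C(\rho+\sqrt{t\rho})\log s=o(\gamma). \tag{10}$$

This proves (b). As $\mathbb Ef_j=2t$, it also gives $\mathbb EY\preceq CtI$.

Take $\mu$ from Step 4, so that $\mathbb E\|\mu\|_F^2\le k\gamma/g$. By construction, $\mathbb E[\xi_j\mu^Tz_j]=\sqrt t\,c_j$. The Gaussian moment formula therefore gives an exact cancellation:

$$\mathbb E\big[f_j|c_j+\mu^Tz_j|^2\big]=(2t-4t+2t)|c_j|^2+2t\,\mathbb E|\mu^Tz_j|^2 .$$

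The sum of these terms with weights $p_j$ is $O(\gamma)$. By (10) and Cauchy–Schwarz, that sum differs from $\mathbb E\|Y^{1/2}(V+\mu)\|_F^2$ by $o(\gamma)$. This proves (a).

Finally, $\|Y\|\le CK^{14}g$ with probability $1-o(1)$. So $\|\Omega YH\|_F^2\le\|Y\|\,\mathrm{Tr}(HY)/(Wg)=O_P(\gamma)$, which is (c). □

*Proof of Theorem 1.* We must obtain $L(\widehat P)\le CTs^{-3/4}/K$. Put $\eta=\sqrt{D/s}=\sqrt3Ks^{-1/4}$.

*Case $\lambda_k<1$.* Here $T=K^2\sqrt s$. Lemma 1 applied to $\bar A/\sqrt2$ gives an error $E$ of norm $O(\eta)$. Lemma 2, with $h=1$ and $Q=U_kU_k^T$, gives loss $O(\eta)$, as required.

*Case $\lambda_k=1$ and $T\le c_0\sqrt s$.* Let $\Pi$ be the spectral projector for eigenvalues at least $1/2$. Its rank is at most $k+2T$. Put $\theta=\min(1,T)$. Apply Lemma 1 to the columns of $\Pi\bar A/\sqrt2+\Pi^\perp\bar A/\sqrt\theta$, whose squared lengths sum to $O(1+T)$, with the constraints $\Pi E\Pi=0$. These are few enough when $c_0$ is small. We get

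$$\|\Pi^\perp E\Pi\|^2\le CT/s,\qquad \|\Pi^\perp E\Pi^\perp\|=o(1).$$

Since $G\succeq\Pi^\perp/2$, it follows that $E\preceq C(T/s)I+G/4$. Lemma 2, with the same $h$ and $Q$ as before, gives loss $O(T/s)$.

*Main case.* It suffices to obtain loss $O(\gamma)$. There are $O(1)$ classes. Let $\bar\mu$ be the sum of their matrices $\mu$. For each class, $\bar\mu-\mu$ is independent of $Y$, so Lemma 3(a) gives

$$\mathbb E\|Y^{1/2}H^\perp(U_k+\bar\mu)\|_F^2\le C\gamma .$$

By Markov's inequality, we can fix an outcome in which every class satisfies Lemma 3(b) and

$$\mathrm{Tr}(HY)\le Ct,\qquad g\|\mu\|_F^2+\|\Omega YH\|_F^2+\|Y^{1/2}H^\perp(U_k+\bar\mu)\|_F^2\le C\gamma .$$

Let $Q$ project onto the range of $U_k+\bar\mu$. Since $\|\bar\mu\|=o(1)$, it has rank $k$, and $Q\preceq2(U_k+\bar\mu)(U_k+\bar\mu)^T$. Also $|Q^\perp u_i|\le|\bar\mu e_i|$. Column $i$ of a class's $\mu$ vanishes unless $\lambda_i-1\le g$, and $\|G\Pi_r\|\le g$. Hence (2) gives $L(Q)\le C\gamma$. Each class also has $\mathrm{Tr}(H^\perp YH^\perp Q)\le C\gamma$.

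We now perform Step 5 for one class. Put $\Xi=\Sigma''+K^{-5}I+F$. The matrix

$$\Sigma''^{1/2}\big(\Xi^{-1}-(\Xi+F^\perp)^{-1}\big)\Sigma''^{1/2}$$

lies between $0$ and $I$ and has rank at most $D$. Since $\Xi+F^\perp\succeq I$, we get $\mathrm{Tr}(\Xi^{-1}\Sigma'')\le2D$.

So the stacked vectors $\sqrt{q_j}\,(a_j',\Xi^{-1/2}a_j'')$ have covariance of norm $O(1)$ and trace $O(D)$. Apply Lemma 1 to them, after a constant rescaling, with an equal share of the budget $s$. Writing $N=\sum(w_j-1)q_ja_ja_j^T$, impose the $o(s)$ constraints

$$\sum(w_j-1)q_ja'_ja_j'^T=0,\qquad \mathrm{Tr}(H^\perp NH^\perp Q)=0 .$$

For every vector $x$ we obtain $|x^TNx|\le C\eta\,(|x||\Xi^{1/2}x|+|\Xi^{1/2}x|^2)$. In particular, $\|N\|\le C\eta$. Since $\eta^2/\gamma=3t/K$, Lemma 3(b) also gives

$$N\preceq\gamma I+\frac{Ct}K\,\Xi\preceq\gamma I+\frac CK(Y+\gamma I+tF).$$

The total error of the class is $E=N-\sum_Jp_jf_ja_ja_j^T$, which is within $\gamma$ of $N-Y$. Take $h=Wg$, which is at most $1$ by (6). The four conditions of Lemma 2 hold with $\zeta=C\gamma$:

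1. $\|HEH\|\le Ct=o(h)$.
2. $\|\Omega EH\|_F^2\le C\gamma+C\eta^2/h\le C\gamma$.
3. $E\preceq C\gamma I+(C/K)G$.
4. $\mathrm{Tr}(H^\perp EH^\perp Q)\ge-C\gamma$.

The error $E_0$ from Step 1 satisfies them with $h=1$. Therefore $L(\widehat P)\le C\gamma$. □

### 4.2 Lower Bound

**Theorem 2.** *For every $k\ge1$ and $s\ge s_0(k)$, there is a matrix $A$ of rank greater than $k$ such that every $s$-sketch and every choice of $\widehat U_k$ satisfy*

$$\|A-D^*\|_F^2\ge\|A-A_k\|_F^2+c_k\,s^{-\frac34-\frac1{8k-4}}\|A\|_F^2 .$$

The parameters of Section 3 are not used here. Let $d$ be the least power of two with $d^2\ge32s$, and put $\gamma=2/\sqrt d$. For a $d\times d$ Hadamard matrix $(h_{ab})$, define

$$v_{ab}=\sqrt d\,(e_a,h_{ab}e_b)\in\mathbb R^{2d}.$$

The average of the $v_{ab}v_{ab}^T$ has eigenvalues $1\pm\gamma/2$. Sparse averages obey a bound of Alon–Boppana type (cf. [1]).

**Lemma 4.** *If $w$ is a probability vector with at most $s$ nonzero entries, then $M=\sum w_{ab}v_{ab}v_{ab}^T$ has $\|M\|\ge1+2\gamma$.*

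*Proof.* Take any $\theta>\|M\|$. Put $y_b=d\sum_aw_{ab}$, so that $y_b<\theta$ and $\sum y_b=d$. Let $s_b$ count the nonzero $w_{ab}$ with second index $b$. The Schur complement of the lower block of $\theta I-M$ has nonnegative trace. Hence, summing over $b$ with $s_b>0$,

$$\sum_b\frac{y_b^2}{s_b(\theta-y_b)}\le\sum_{a,b}\frac{d^2w_{ab}^2}{\theta-y_b}\le d(\theta-1).$$

Hölder's inequality gives $d\theta^{-1/3}\le\sum y_b^{2/3}\le(d^2(\theta-1)^2s)^{1/3}$. Thus $\theta(\theta-1)^2\ge32/d$, which is impossible for $1<\theta<1+4/\sqrt d\le2$. □

*Proof of Theorem 2.* Put $\Lambda=\gamma^{-1/(2k-1)}$, and let

$$g_i=\gamma\Lambda^{2i-2}\quad(1\le i\le k),\qquad B=\mathrm{diag}\big(\sqrt{1+g_i}\big).$$

Then $g_i\le1$, and every number in $[\gamma,1]$ is within a factor $\Lambda$ of some $g_i$. Fix an orthonormal basis $o_1,\dots,o_k$ of $\mathbb R^k$ with no zero coordinate, so that $|o_{\ell i}|\ge c$. The columns of $A$ are

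$$\frac1{\sqrt2\,d}\big(Bo_\ell,\ \pm e_\ell\otimes v_{ab}\big),\qquad \ell\le k,\quad a,b\le d .$$

The matrix $AA^T$ is block diagonal. Its leading block is $B^2$, and its other eigenvalues are $1\pm\gamma/2$. Also $\|A\|_F^2=O(d)$, and $\gamma/(\Lambda d)$ has order $s^{-3/4-1/(8k-4)}$. So it suffices to derive a contradiction from

$$L(\widehat P)\le\epsilon\gamma/\Lambda$$

for a sufficiently small constant $\epsilon$. The constants below do not depend on $\epsilon$.

*The invariant subspace.* The spectrum of $AA^T$ gives $L(\widehat P)\ge\frac12\sum_{i\le k}g_i(1-\widehat P_{ii})$. So the range of $\widehat P$ is the column space of $\binom IX$ for some $X$ with $\|X\|\le1$. The leading block of $\widehat P$ is $(I+X^TX)^{-1}$, whence

$$\sum_ig_i|Xe_i|^2\le4\epsilon\gamma/\Lambda,\qquad \|X\|_F^2\le4\epsilon. \tag{11}$$

Write $SS^T$ as a weighted sum of outer products of the vectors $(Bo_\ell,\pm e_\ell\otimes v_{ab})$. Let $w_\ell$ be the total weight with index $\ell$, and scale $S$ so that $\max w_\ell=1$. Diagonalising each of the $k$ lower diagonal blocks gives

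$$SS^T=\begin{pmatrix}BWB&Z^T\\ Z&\mathrm{diag}(1-\tau_j)\end{pmatrix},\qquad W=\sum w_\ell o_\ell o_\ell^T .$$

Row $j$ of $Z$ has the form $m_jo_{\ell(j)}^TB$ for a scalar $m_j$. We have $\tau_j\le1$, and Lemma 4 gives $\min\tau_j\le-2\gamma$. Put

$$x=\gamma+\|I-W\|+\|Z^TX\|,\qquad \Theta=BWB+Z^TX=B^2+\Delta,$$

so that $\|\Delta\|\le2x$. Invariance says that $SS^T\binom IX=\binom IX\Theta$. For row $\xi_j^T$ of $X$, this reads

$$m_jo_{\ell(j)i}\sqrt{1+g_i}=(g_i+\tau_j)\xi_{ji}+(\xi_j^T\Delta)_i\qquad(1\le i\le k). \tag{12}$$

*The matrix $Z^TX$ must be large.* The vector $(e_1,Xe_1)$ lies in the range of $\widehat P$. By (11), its Rayleigh quotient for $SS^T-I$ is

$$\Theta_{11}-1+O(\epsilon x)\le\gamma-c\|I-W\|+\|Z^TX\|+C\epsilon x .$$

The vector $(-\xi_j,e_j)$ lies in the kernel of $\widehat P$. By (11) and (12), the quadratic form of $SS^T-I$ at this vector is $-\tau_j(1+2|\xi_j|^2)+O(\epsilon x)$. A Rayleigh quotient in the kernel cannot exceed one in the range. So whenever $\tau_j<0$,

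$$-\tau_j\le\gamma-c\|I-W\|+\|Z^TX\|+C\epsilon x .$$

For small $\epsilon$, this shows that $\tau_j\ge-2x$ for all $j$. Applied to a $j$ with $\tau_j\le-2\gamma$, it also gives

$$x\le C\|Z^TX\|\le C\sum_j|m_j||\xi_j|. \tag{13}$$

*The same matrix must be small.* Fix a large constant $C_0$. If $\tau_j\le C_0x$, then (12) with $i=1$ gives $|m_j|\le Cx|\xi_j|$. By (11), these rows contribute at most $C\epsilon x$ to (13).

If $\tau_j>C_0x$, taking norms in (12) gives $|\xi_j|\le3|m_j|/\tau_j$. The last term of (12) is then at most $6|m_j|/C_0$ in absolute value. So, for $C_0$ large enough,

$$|\xi_{ji}|\ge\frac{c|m_j|}{g_i+\tau_j}\qquad\text{for every }i .$$

Choose $i$ with $g_i$ within a factor $\Lambda$ of $\tau_j$. Then

$$|m_j||\xi_j|\le3m_j^2/\tau_j\le C\Lambda g_i\xi_{ji}^2 .$$

By (11), these rows contribute at most $C\epsilon\gamma$. Thus (13) yields $x\le C\epsilon x$, which is impossible for small $\epsilon$. □

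Theorems 1 and 2 together prove (1).

The bias in Theorem 1 cannot be avoided. Take $k=1$ in the matrix above. By Lemma 4, every $s$-sketch has $\|S\|^2/\|S\|_F^2\ge(1+2\gamma)/(2d+1+\gamma)$. This exceeds the corresponding ratio for $A$ by $\Omega(s^{-3/4})$. A sketch that attains Theorem 1 on this matrix must therefore overstate the share of energy in the leading direction by polynomially more than its own approximation error.

### 4.3 Computational Complexity

Once $S$ is known, $\widehat U_k$ is obtained from $S^TS$ in $O(ms^2+s^3)$ operations, as in [17]. We do not claim a fast method for finding $S$: Step 3 and our proof of Lemma 1 both use nonconvex maximisation. Theorem 2 applies to every selection method, whatever its running time.

## 5 Related Work

Drineas et al. [6] obtain additive error $\varepsilon\|A\|_F^2$ from $O(k/\varepsilon^2)$ sampled columns. Zhang and Zhu [17] bound the error of the longest columns in terms of the energy discarded. Both methods produce sketches in our sense, so Theorem 2 covers them.

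The closest upper bound is due to Cohen et al. [3], who preserve the cost of every rank $k$ projection with $O(k/\varepsilon^2)$ weighted columns. Feldman et al. [7] apply coresets of this kind to large text collections. The weak coresets of Huang and Vishnoi [11] preserve the optimal value. We require only a good optimiser, as in the data selection framework of Hanneke et al. [10], and our construction exploits this freedom.

In column subset selection, $\Theta(k/\varepsilon)$ columns are necessary and sufficient for their *span* to contain a good approximation [2, 5, 8]. That approximation is chosen using the full matrix. Theorem 2 shows that, for every fixed $k\ge2$, letting the sketch choose the subspace needs polynomially more columns.

## 6 Conclusions

For fixed rank $k$, the best weighted sketch with $s$ columns gives LSI with worst-case error $s^{-3/4-\Theta(1/k)}$. The exact exponent for each $k$, the dependence of the leading constants on $k$, and a fast construction remain open.
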